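# The Price of Bayesian Weights: Exact Divergence Rates for Frank-Wolfe Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe Bayesian Quadrature (FWBQ) keeps the design points of the Frank-Wolfe algorithm and replaces its weights by Bayesian ones. The exchange can only reduce the worst-case error in the kernel's Hilbert space. We ask what it does to a given integrand outside that space. We answer this in the setting where the method was run: an exponentiated-quadratic kernel, a distribution on $\mathbb R^d$ such as a Gaussian mixture, and a fixed number of random candidates per iteration. With $m=(d!\,n)^{1/d}$, the $n$-point estimate almost surely satisfies
$$\limsup_{n\to\infty}\frac{\log^+|\hat p_n[f]|}{m\log m}=\Big(\frac12-\frac1{\omega}\Big)_+,$$
where $\omega$ is the order of $f$ as an entire function, and $\omega=\infty$ if $f$ is not entire. FWBQ therefore diverges for every integrand that is not entire of order at most two, although the discarded weights are consistent for all bounded continuous integrands. The result holds for every rule of selection among the candidates, and is new even for independent design points. We also quantify the effect of jitter and give a safeguard that restores consistency.

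## 1 Introduction

A probabilistic integrator starts from a prior model of the integrand and reports a distribution for the integral [15]. In practice the prior is often chosen because its integrals are tractable. It then matters what the integrator does when the prior is wrong.

Briol, Oates, Girolami and Osborne [3] introduced FWBQ to give such integrators convergence guarantees. Their method selects points with the Frank-Wolfe (FW) algorithm [1] and then switches to the weights of Bayesian Quadrature (BQ). These weights are optimal in the reproducing kernel Hilbert space (RKHS), so every worst-case bound for FW passes to FWBQ. Convergence of BQ for integrands in the RKHS has since been studied in depth [4, 6, 10, 12].

The construction in [3] produces two estimates from the same function values and discards one. This prompts a question: *for which integrands is it safe to exchange the weights?* The question already arises in the application of [3], where an exponentiated-quadratic (EQ) kernel is used for likelihoods with complex singularities.

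This paper shows that the exchange is safe for very few integrands. Convergence of the single sequence of FWBQ estimates forces the integrand to extend holomorphically to all of $\mathbb C^d$, with order at most two. We (i) determine the exact divergence exponent for each integrand, (ii) show that for algebraic integrands the posterior moves away from the truth on at least half of all sample sizes, and (iii) repair the point estimate using the discarded FW weights.

## 2 Background

### 2.1 Bayesian Quadrature

Let $p$ be a probability density on $\mathbb R^d$. We write $p[f]=\int f(x)p(x)\,dx$, and $p(A)$ for the probability of a set $A$. The kernel is
$$k(x,y)=\exp(-|x-y|^2/2),$$
with RKHS $\mathcal H$ and mean element $\mu_p=\int k(\cdot,x)p(x)\,dx$. Any other fixed length scale reduces to this one by rescaling, and the amplitude does not affect the weights. The worst-case error of a rule $\sum_iw_if(x_i)$ on the unit ball of $\mathcal H$ is the maximum mean discrepancy, $\mathrm{MMD}=\|\mu_p-\sum_iw_ik(\cdot,x_i)\|_{\mathcal H}$.

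For distinct points $x_1,\dots,x_n$, put $K_n=(k(x_i,x_j))_{i,j}$, $\mathrm z=(\mu_p(x_i))_i$ and $\mathrm f=(f(x_i))_i$. The BQ posterior for $p[f]$ is normal, with mean and variance
$$\hat p_n[f]=\mathrm z^TK_n^{-1}\mathrm f=\sum_{i=1}^nw_i^{(n)}f(x_i),\qquad v_n=p[\mu_p]-\mathrm z^TK_n^{-1}\mathrm z\in[0,1].\tag{1}$$
Equivalently, $\hat p_n[f]=p[s_n]$, where $s_n$ is the interpolant of $f$ from $\mathcal H_n=\operatorname{span}\{k(\cdot,x_i):i\le n\}$.

### 2.2 Frank-Wolfe Points from Random Candidates

We start FW from $x_1\sim p$ and $g_1=k(\cdot,x_1)$. Each iteration draws $M$ fresh independent candidates from $p$, takes as $x_{n+1}$ the one that maximises $\mu_p-g_n$, and sets
$$g_{n+1}=(1-\rho_n)g_n+\rho_nk(\cdot,x_{n+1}).$$
The step is $\rho_n=1/(n+1)$, or is chosen in $[0,1]$ to minimise the MMD (line search, FWLS). The coefficients of $g_n$ define a rule $\hat p^{\mathrm{FW}}_n$ with non-negative weights summing to one. FWBQ and FWLSBQ apply (1) to these points instead. Random search was analysed in [11], and the experiments of [3] use $M$ between 10,000 and 50,000.

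More generally, fix $M\ge1$. We call $(x_n)$ a *sampled design* if each $x_n$ is chosen from $M$ fresh independent draws from $p$ by a measurable rule. The rule may use the past, and even the integrand. This covers FW, FWLS, sequential BQ over random candidates and, for $M=1$, Bayesian Monte Carlo [19]. Let $\mathcal F_n$ be the history up to iteration $n$. For every Borel set $A$ determined by $\mathcal F_{n-1}$,
$$p(A)^M\le \mathbb P(x_n\in A\mid\mathcal F_{n-1})\le M\,p(A).\tag{2}$$

### 2.3 Integrands Outside the RKHS

For Sobolev kernels and quasi-uniform points, BQ adapts to integrands that are less smooth than the kernel [7], and its weights can be bounded [8].

The EQ kernel is known to be less forgiving. Interpolation with it exhibits a Runge phenomenon at equispaced points of an interval [16], and the implications for BQ are discussed in [8, Sec. 4.4]. Yarotsky [23] proved convergence for arbitrary points of a bounded interval when the function is analytic in a large enough neighbourhood. Karvonen and Oates [9] recently established severe ill-conditioning, together with factorial decay of the posterior variance for univariate designs and for designs containing a grid.

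These results do not say whether BQ converges for a given integrand. Unbounded weights imply divergence for *some* continuous function, by an argument going back to Pólya [18]. For a particular function, however, even a wildly oscillating interpolant could have the right integral. Our main task is to exclude such cancellation, in every dimension and for adaptively chosen scattered points.

## 3 The Effect of Exchanging the Weights

We make three assumptions.

- **(A1)** The density $p$ is bounded and has finite moments of all orders.
- **(A2)** For some $C$ and all large $t$, $\ p\{t\le|x|\le2t\}\ge e^{-Ct^2}$.
- **(A3)** The integrand is Borel, and $|f(x)|\le\exp(C(1+|x|)^C)$ for some $C$.

Gaussian mixtures and Gaussians truncated to an orthant, the two families used in [3], satisfy (A1) and (A2). So do Laplace distributions.

If $f$ agrees $p$-almost everywhere with an entire function $\tilde f$ on $\mathbb C^d$, then $\tilde f$ is unique. In that case let
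$$\omega(f)=\limsup_{R\to\infty}\frac{\log^+\log^+\max_{|z|\le R}|\tilde f(z)|}{\log R}$$
be its order. Otherwise let $\omega(f)=\infty$. Rates are measured on the scale
$$T_n=m_n^{\,m_n},\qquad m_n=(d!\,n)^{1/d}.$$
In one dimension $T_n=(n!)^{1+o(1)}$. A statement holds for *most* $n$ if its exceptions have natural density zero. Proofs are given in Appendix B.

**Theorem 1 (Divergence).** *For every sampled design and every integrand $f$, almost surely*
$$\limsup_{n\to\infty}\frac{\log^+|\hat p_n[f]|}{\log T_n}=\Big(\frac12-\frac1{\omega(f)}\Big)_+ .$$
*In particular, the estimates are almost surely unbounded unless $f$ agrees $p$-almost everywhere with an entire function of order at most two.*

On this scale, a singularity far from the real domain does as much damage as a jump discontinuity. No selection rule avoids the divergence, even one that knows $p[f]$. A tail condition is needed, since [23] gives convergence for some non-entire functions on a bounded interval.

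The mechanism is the update identity
$$\hat p_n[f]-\hat p_{n-1}[f]=w_n^{(n)}\,\big(f-s_{n-1}\big)(x_n),\tag{3}$$
combined with the size of the weight given to the newest point.

**Proposition (Weights).** *For every sampled design, almost surely $\sum_i|w_i^{(n)}|\le T_n^{1/2+o(1)}$, and for every $\varepsilon>0$,*
$$|w_n^{(n)}|\ge T_n^{1/2-\varepsilon}\quad\text{for most }n.$$

The right side of (3) is a single product, so nothing can cancel. If the estimates stay bounded, then $s_{n-1}$ must predict $f$ at a fresh random point to accuracy about $T_n^{-1/2}$. An inverse theorem in the tradition of Bernstein (see [22]) shows that only entire functions can be predicted so well.

Theorem 1 concerns a subsequence of sample sizes. For a broad class of integrands the failure is much more frequent. Call $f$ *algebraic* if $\Psi(x,f(x))=0$ holds $p$-almost everywhere for some non-zero real polynomial $\Psi$. Examples include roots of rational functions, indicators of polytopes and piecewise polynomials with finitely many pieces.

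**Theorem 2 (Escape of the posterior).** *Let $f$ be algebraic and not $p$-almost everywhere equal to a polynomial. For every sampled design, the following holds almost surely. For every $\varepsilon>0$,*
$$|\hat p_n[f]-\hat p_{n-1}[f]|\ge T_n^{1/2-\varepsilon}\quad\text{for most }n.$$
*Moreover, the posterior mass of any bounded set $S\subset\mathbb R$ is at most $\exp(-T_n^{1-\varepsilon})$ on a set of sample sizes of lower density at least $1/2$.*

Taking $S$ to be a neighbourhood of $p[f]$ gives a counterpart to the contraction theorem of [3]. The robustness remark in [3, Sec. 3], that a rate $n^{-1/2}$ survives when the assumptions fail, is valid for $f\in\mathcal H$. Theorems 1 and 2 show that it does not extend to general integrands.

Implementations usually add a jitter $\eta>0$ and report $\hat p_{n,\eta}[f]=\mathrm z^T(K_n+\eta I)^{-1}\mathrm f$. Its size is at most $\eta^{-1/2}|\mathrm f|$. This cap is essentially reached, after very few evaluations.

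**Corollary (Jitter).** *If $\omega(f)=\infty$ and the sampled design does not depend on $\eta$, then almost surely*
$$\limsup_{\eta\to0}\ \frac{\log^+\max_{n\le(\log(1/\eta))^d}|\hat p_{n,\eta}[f]|}{\log(1/\eta)}=\frac12 .$$

The hybrid construction also supplies a remedy. Let $\hat p_n^{\mathrm{safe}}[f]$ be the point closest to $\hat p_n[f]$ in the interval $\hat p_n^{\mathrm{FW}}[f]\pm n^{-1/5}$. This needs no further function values.

**Theorem 3 (Safeguard).** *For the FW and FWLS designs, the following hold almost surely.*

1. *For every bounded continuous $f$, both $\hat p_n^{\mathrm{FW}}[f]$ and $\hat p_n^{\mathrm{safe}}[f]$ converge to $p[f]$.*
2. *For every $f\in\mathcal H$, $\ \hat p_n^{\mathrm{safe}}[f]=\hat p_n[f]$ for all large $n$.*
3. *Suppose also that $p\{|x|>t\}\le e^{-ct^2}$ for some $c>0$ and all large $t$. Then any weights on these points whose MMD decays faster than every power of $n$ give unbounded estimates for some bounded continuous $f$.*

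*Remark:* Part 3 explains why the safeguard is non-linear. It is an analogue of the impossibility theorem for equispaced data in [17]. The safeguard repairs the point estimate only, and does not calibrate the posterior variance.

## 4 Examples

### 4.1 Simple Integrands

Let $p$ be a Gaussian mixture, as in the simulation study of [3]. The FW estimate converges for all three integrands below, while the FWBQ estimate has the stated exponent in Theorem 1.

| Integrand | $\omega(f)$ | Exponent |
|---|---|---|
| $1/(1+\lvert x\rvert^2)$ | $\infty$ | $1/2$ |
| Logistic likelihood $1/(1+e^{a\cdot x})$, $a\ne0$ | $\infty$ | $1/2$ |
| $\exp(-\lvert y-G(x)\rvert^2/2)$, $G$ a polynomial map of degree $q\ge2$ | $2q$ | $1/2-1/(2q)$ |

The last row is a Gaussian likelihood, and it is bounded and entire. A quadratic term in the forward model is already enough to cause divergence. For $f(x)=e^{-x^4}$ on the line, the estimates reach size $(n!)^{1/4+o(1)}$ infinitely often.

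### 4.2 The Proteomic Model Selection Problem

In [3, App. D], $p$ is a Gaussian truncated to $[0,\infty)^d$. The integrand for each model is a constant multiple of $b(x)^{-N/2}$, where $N$ is an integer and $b$ is a penalised residual sum of squares. The Michaelis-Menten design matrix is rational in $x$, so $b$ is rational and the integrand is algebraic.

Suppose that $b$ is non-constant and bounded away from zero. This says that the kinetic parameters affect the likelihood and that the data cannot be fitted arbitrarily well. The integrand is then bounded and non-constant on an orthant, so it is not a polynomial. By Theorem 2, the estimated evidence diverges almost surely.

Now compare two such models on shared FW points. The difference of their integrands is bounded and algebraic, so Theorem 2 applies to it unless it is constant. On a set of sample sizes of lower density at least $1/2$, a winner is therefore declared with posterior probability tending to one. Adding a fixed positive multiple of $k(\cdot,0)$ to either integrand changes its estimates by a bounded amount. It leaves all but finitely many of these verdicts unchanged, although it can reverse the true ranking.

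These are asymptotic statements in exact arithmetic. They do not contradict the computations reported in [3] for $n\le200$.

## 5 Conclusions

Exchanging FW weights for BQ weights improves the worst-case error in the RKHS. For the EQ kernel and the distributions studied here, it also destroys consistency for every integrand that is not entire of order at most two. The divergence exponent depends only on the order of the integrand. Jitter limits the divergence only at the level $\eta^{-1/2}$, whereas retaining the FW estimate restores consistency.

Several cases remain open. We do not characterise convergence among integrands of order at most two. Our proofs also keep the length scale and the number of candidates fixed, so they do not cover exact FW optimisation or length scales estimated from the data.

# Supplementary Material

## Appendix A: Estimates for Sampled Designs

We abbreviate $m=m_n$ and $T=T_n$, so that $\log T\asymp m\log n$. Terms $o(1)$ may depend on the realisation and on fixed parameters.

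*The RKHS.* Let $\varphi(z)=\exp(-\sum_jz_j^2/2)$. The functions $\varphi(x)x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ [21]. Thus $g=\varphi G$ with $G=\sum_\alpha c_\alpha x^\alpha$ has $\|g\|_{\mathcal H}^2=\sum_\alpha\alpha!\,c_\alpha^2$. Write $G_{\le J}$ for the Taylor polynomial of degree $J$. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and
$$\|\varphi P\|_{\mathcal H}\le\sqrt{(\deg P)!}\;\|P\|_1.\tag{4}$$
Cauchy-Schwarz and the identity $\sum_{|\alpha|=j}|z^\alpha|^2/\alpha!=|z|^{2j}/j!$ give, for $z\in\mathbb C^d$,
$$|G(z)-G_{\le J}(z)|\le\|g\|_{\mathcal H}\frac{e^{|z|^2/2}|z|^{J+1}}{\sqrt{(J+1)!}},\qquad |g(z)|\le\|g\|_{\mathcal H}\,e^{|z|^2}.\tag{5}$$
By (A2) with $t=\sqrt j$, there is $c_0>0$ such that
$$p\big[\varphi|x|^j\big]\ge(c_0j)^{j/2}\quad\text{for all large }j.\tag{6}$$

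*The Remez inequality.* Let $B\subset\mathbb R^d$ be a convex body and $E\subset B$ a measurable set of positive volume. Every real polynomial $P$ satisfies [5]
$$\sup_B|P|\le\big(4d\operatorname{vol}B/\operatorname{vol}E\big)^{\deg P}\sup_E|P|.$$
Let $B_r=[-r,r]^d$ with $r\ge1$, and let $j\ge\max(1,\deg P)$. Expansion in products of Chebyshev polynomials gives $\|P\|_1\le C_d^{\,j}\sup_{B_1}|P|$. Since $p$ is bounded, there is a constant $C_0\ge1$ with
$$\|P\|_1\le\big(C_0r^d/p(E)\big)^j\sup_E|P|\qquad(E\subset B_r,\ p(E)>0).\tag{7}$$
Consequently, for $u>0$,
$$p\{x\in B_r:|P(x)|<u^j\|P\|_1\}\le C_0r^du.\tag{8}$$

*Location of the points.* Let $r_n$ be the least $r\ge1$ with $p(B_r^c)\le n^{-2}$. By (A1) and (A2), $r_n$ increases to infinity and $r_n=n^{o(1)}$. By (2), the probability that $x_n$ lies outside $B_{r_n}$, or within $n^{-3}$ of an earlier point, is $O(n^{-2})$. The points are almost surely distinct. By Borel-Cantelli, almost surely for all large $n$,
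$$x_1,\dots,x_n\in B_{r_n},\qquad |x_i-x_j|\ge n^{-3}\quad(i<j\le n).\tag{9}$$
Each of $C^m$, $r_n^{O(m)}$, $\exp(r_n^{O(1)})$ and $n^{o(m)}$ is $T^{o(1)}$. In particular $|f|$ and $1/\varphi$ are at most $T^{o(1)}$ on $B_{r_n}$. Also $\lceil cm\rceil!=T^{c+o(1)}$ for fixed $c>0$. So (5) gives
$$\sup_{B_{r_n}}|G-G_{\le J}|\le T^{-1+o(1)}\|g\|_{\mathcal H}\qquad\text{for }J=\lceil2m\rceil.\tag{10}$$

*Frequencies.* For events $\mathcal E_n\in\mathcal F_n$, the strong law for bounded martingale differences gives, almost surely,
$$\frac1N\sum_{n\le N}\big(\mathbf 1_{\mathcal E_n}-\mathbb P(\mathcal E_n\mid\mathcal F_{n-1})\big)\to0.\tag{11}$$

The first lemma is the source of the sharp constants. It gives well-conditioned polynomial interpolation at a degree only slightly above the minimum.

**Lemma 1.** *Almost surely there are polynomials $\ell_{n,1},\dots,\ell_{n,n}$ with $\ell_{n,i}(x_j)=\delta_{ij}$ for $i,j\le n$, and*
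$$\max_i\deg\ell_{n,i}\le(1+o(1))m,\qquad\max_i\|\ell_{n,i}\|_1\le T^{o(1)}.$$

*Proof. Step 1) Determinants.* List the monomials $\pi_1,\pi_2,\dots$ in order of non-decreasing degree. There are $\binom{j+d}d$ of degree at most $j$, so
$$m_t-d\le\deg\pi_t\le m_t.\tag{12}$$
For a fixed set $I=\{i_1<\dots<i_t\}\subset[n]=\{1,\dots,n\}$, let $V_I=\det(\pi_a(x_{i_b}))_{a,b\le t}$. Elimination gives $V_I=\prod_bP_b(x_{i_b})$. Here $P_b$ is $\pi_b$ minus the combination of earlier monomials that agrees with it at $x_{i_1},\dots,x_{i_{b-1}}$. These polynomials exist almost surely, by induction, because polynomial zero sets are null. Each $P_b$ is determined by $\mathcal F_{i_b-1}$, has degree at most $m_t$, and has $\|P_b\|_1\ge1$.

Put $Y_b=|P_b(x_{i_b})|^{-1/(2m_t)}\,\mathbf 1\{x_{i_b}\in B_{r_n}\}$. By (2) and (8), $\mathbb P(Y_b>y\mid\mathcal F_{i_b-1})\le MC_0r_n^dy^{-2}$. Hence
$$\mathbb E[Y_b\mid\mathcal F_{i_b-1}]\le A_n:=1+MC_0r_n^d=n^{o(1)}.$$
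Successive conditioning and Markov's inequality yield
$$\mathbb P\big(|V_I|<u^{2tm_t}\text{ and }x_1,\dots,x_n\in B_{r_n}\big)\le(A_nu)^t.$$
Use this with $u=1/(2A_n)$ for $I=[n]$, and with $u=n^{-4}$ for every non-empty $I$. There are at most $n^t$ sets of size $t$, so the total failure probability is summable in $n$. Almost surely, for all large $n$,
$$|V_{[n]}|\ge(2A_n)^{-2nm},\qquad|V_I|\ge n^{-8tm_t}\quad\text{for all }I\subset[n]\text{ with }|I|=t\ge1.\tag{13}$$

*Step 2) Well-conditioned blocks.* We use an elementary relative of restricted invertibility [2]. Suppose $t$ vectors of length at most one span a volume of at least $\theta^{\delta t}$, where $0<\theta<1$. Repeatedly delete a vector whose distance from the span of the other remaining vectors is less than $\theta$. Each deletion multiplies the volume by more than $1/\theta$, and the volume never exceeds one. So at most $\delta t$ vectors are deleted.

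Apply this to the vectors $(\pi_a(x_i))_{a\le t}$, $i\in I$, divided by the bound $\sqrt t\,r_n^{m_t}\ge1$ on their lengths. The retained vectors, without this normalisation, have dual vectors of length at most $1/\theta$. The retained points therefore have cardinal polynomials, equal to one at one retained point and zero at the others, of degree at most $m_t$ and with $\|\cdot\|_1\le\sqrt t/\theta$.

For $I=[n]$, (13) bounds the normalised volume below by $T^{-\epsilon_nn}$, where $0<\epsilon_n\to0$. Take $\delta=\sqrt{\epsilon_n}$ and $\theta=T^{-\sqrt{\epsilon_n}}$. This retains a block $I_0$ containing all but $\sqrt{\epsilon_n}\,n$ indices. Its cardinal polynomials have degree at most $m$ and norm at most $T^{o(1)}$.

If $t$ indices remain, their normalised volume is at least $n^{-9tm_t}$ by (13). Take $\delta=1/2$ and $\theta=n^{-18m_t}$ to extract a block containing at least half of them, and repeat until none remain. This gives blocks $I_1,\dots,I_q$. The cardinal polynomials of $I_l$ have degree at most $j_l$ and norm at most $n^{19j_l}$, where
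$$1\le j_l\le\big(2^{1-l}\sqrt{\epsilon_n}\big)^{1/d}m.$$
Thus $q\le\sum_{l\ge1}j_l=o(m)$.

*Step 3) Combining the blocks.* Fix $i\le n$. Use the cardinal polynomials of $I_l$ to form a polynomial $Q_l$ that equals $|x_j-x_i|^{-2}$ at $x_j$ for each $j\in I_l\setminus\{i\}$. By (9), these values are at most $n^6$. Set
$$\ell_{n,i}(x)=\prod_{l=0}^q\big(1-|x-x_i|^2Q_l(x)\big).$$
This equals one at $x_i$ and zero at the other points. Its degree is at most $m+\sum_{l\ge1}j_l+2(q+1)=(1+o(1))m$. Its norm is at most $T^{o(1)}n^{19\sum_{l\ge1} j_l+O(q+1)}=T^{o(1)}$. Both bounds are uniform in $i$. ∎

Let $\sigma_n$ be the distance in $\mathcal H$ from $k(\cdot,x_n)$ to $\mathcal H_{n-1}$. Then $\det K_n=\prod_{t\le n}\sigma_t^2$.

**Lemma 2.** *Almost surely $\lambda_{\min}(K_n)\ge T^{-1-o(1)}$, and for every $\varepsilon>0$ we have $\sigma_n^2\le T^{-1+\varepsilon}$ for most $n$.*

*Proof.* By Lemma 1 and (4), the functions $h_i=\varphi\,\ell_{n,i}/\varphi(x_i)$ have norm at most $T^{1/2+o(1)}$, and $h_i(x_j)=\delta_{ij}$. For $c\in\mathbb R^n$,
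$$|c_i|=\Big|\Big\langle\sum_jc_jk(\cdot,x_j),h_i\Big\rangle_{\mathcal H}\Big|\le(c^TK_nc)^{1/2}\,T^{1/2+o(1)}.$$
This proves the first claim.

Next, $K_n=\sum_\alpha u_\alpha u_\alpha^T/\alpha!$ with $u_\alpha=(\varphi(x_i)x_i^\alpha)_{i\le n}$. The terms for $\pi_1,\dots,\pi_{t-1}$ have total rank less than $t$. So the $t$-th largest eigenvalue is at most the trace of the remaining terms. With $j=\deg\pi_t$, that trace is at most
$$\sum_{i\le n}e^{-|x_i|^2}\sum_{l\ge j}\frac{|x_i|^{2l}}{l!}\le\frac{n\,(dr_n^2)^j}{j!}.$$
By (12), $\log j!=\log T_t+O(m_t)$. Multiplying the eigenvalue bounds shows that the numbers $y_t=\log\sigma_t^2+\log T_t$ satisfy $\sum_{t\le n}y_t\le o(n\log T_n)$.

On the other hand $\sigma_t^2\ge\lambda_{\min}(K_t)$, so $y_t\ge-o(\log T_t)$. It follows that $\sum_{t\le n}\max(y_t,0)=o(n\log T_n)$. Since $\log T_t\asymp\log T_n$ for $t\in[n/2,n]$, only $o(n)$ indices in this range have $y_t>\varepsilon\log T_t$. Summing over dyadic ranges gives the second claim. ∎

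Let $\nu_n=\mu_p-\sum_iw_i^{(n)}k(\cdot,x_i)$. This is the component of $\mu_p$ orthogonal to $\mathcal H_n$, so $\|\nu_n\|_{\mathcal H}\le\|\mu_p\|_{\mathcal H}\le1$.

**Lemma 3.** *Almost surely, for every $\varepsilon\in(0,1/2)$, $\ p\{x:|\nu_n(x)|<T^{-1/2-\varepsilon}\}\to0$.*

*Proof.* Fix $\delta\in(0,1)$ and take an even integer $j=(1+\delta)m+O(1)$. For large $n$, the polynomial
$$P(x)=|x|^j-\sum_{i\le n}|x_i|^j\ell_{n,i}(x)$$
has degree $j$, vanishes at $x_1,\dots,x_n$, and has $\|P\|_1\le T^{o(1)}$. By (6), its first term contributes at least $T^{(1+\delta)/2-o(1)}$ to $p[\varphi P]$. By (4) and Lemma 1, the sum contributes at most $T^{1/2+o(1)}$ in absolute value. Therefore
$$\langle\nu_n,\varphi P\rangle_{\mathcal H}=p[\varphi P]\ge T^{(1+\delta)/2-o(1)}.$$
Write $\nu_n=\varphi G$ and $J=\lceil2m\rceil\ge j$. The inner product is at most $j!\,\|P\|_1\|G_{\le J}\|_1$, and $j!=T^{1+\delta+o(1)}$. As $\delta$ is arbitrary,
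$$\|G_{\le J}\|_1\ge T^{-1/2-o(1)}.$$
Let $E=\{x\in B_{r_n}:|\nu_n(x)|<T^{-1/2-\varepsilon}\}$. By (10), $|G_{\le J}|\le T^{-1/2-\varepsilon+o(1)}$ on $E$. Now (7) gives $p(E)\le C_0r_n^d\,m^{-\varepsilon/2+o(1)}\to0$. Finally, $p(B_{r_n}^c)\to0$. ∎

The last lemma says that elements of $\mathcal H_n$ grow like polynomials of degree $m$.

**Lemma 4.** *Almost surely, for every $b\in(0,1/2)$,*
$$\sup_{z\in\mathbb C^d,\ |z|\le m^b}|g(z)|\le T^{b+o(1)}\sup_E|g|,$$
*uniformly over $g\in\mathcal H_n$ and Borel sets $E$ with $p(E)\ge1/2$.*

*Proof.* Write $g=\varphi G$, $U=\sup_E|g|$ and $J=\lceil2m\rceil$. Applying (10) and (7) on $E\cap B_{r_n}$ gives
$$\|G_{\le J}\|_1\le T^{o(1)}\big(U+T^{-1}\|g\|_{\mathcal H}\big).$$
By (9) and (10), a bound of the same form holds for $\max_{i\le n}|g(x_i)|$. Since $g\in\mathcal H_n$, Lemma 2 yields
$$\|g\|_{\mathcal H}\le\sqrt{n/\lambda_{\min}(K_n)}\,\max_i|g(x_i)|\le T^{1/2+o(1)}U+T^{-1/2+o(1)}\|g\|_{\mathcal H}.$$
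Hence $\|g\|_{\mathcal H}\le T^{1/2+o(1)}U$, and so $\|G_{\le J}\|_1\le T^{o(1)}U$.

Let $|z|\le m^b$. Then $|G_{\le\lfloor m\rfloor}(z)|\le T^b\|G_{\le J}\|_1$. By (5), the remainder is at most $T^{b-1/2+o(1)}\|g\|_{\mathcal H}$. Since $|\varphi(z)|\le e^{m/2}$, the claim follows. ∎

## Appendix B: Proofs of the Main Results

We work on the almost sure event where Lemmas 1–4 hold. By (1), $\mathrm z^TK_n^{-1}\mathrm z\le1$. Together with Lemma 2 and (A3), this gives
$$\sum_i|w_i^{(n)}|\le\sqrt{n/\lambda_{\min}(K_n)}\le T^{1/2+o(1)},\qquad\|s_n\|_{\mathcal H}=(\mathrm f^TK_n^{-1}\mathrm f)^{1/2}\le T^{1/2+o(1)}.\tag{14}$$

**Proof of (3) and the Proposition.** Let $h$ be the component of $k(\cdot,x_n)$ orthogonal to $\mathcal H_{n-1}$. Up to normalisation this is a Newton basis function [13]. It vanishes at $x_1,\dots,x_{n-1}$, and satisfies $h(x_n)=\sigma_n^2$ and $p[h]=\nu_{n-1}(x_n)$. Thus
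$$s_n=s_{n-1}+(f-s_{n-1})(x_n)\,h/\sigma_n^2.$$
Integrating gives (3), with $w_n^{(n)}=\nu_{n-1}(x_n)/\sigma_n^2$.

Fix $\varepsilon\in(0,1/2)$. By Lemma 3, (2) and (11), almost surely
$$|\nu_{n-1}(x_n)|\ge T_{n-1}^{-1/2-\varepsilon}\ge T_n^{-1/2-\varepsilon}\quad\text{for most }n.$$
Lemma 2 then gives $|w_n^{(n)}|\ge T_n^{1/2-2\varepsilon}$ for most $n$. It suffices to consider rational $\varepsilon$. The upper bound is (14). ∎

**Proof of Theorem 1.** Write $\omega=\omega(f)$.

*Upper bound.* For $\omega=\infty$, use (14) and (A3). Otherwise the design almost surely avoids the null set where $f\ne\tilde f$. Fix $0<a<\min(1/2,1/\omega)$. The entire function $F=\tilde f/\varphi=\sum_\alpha c_\alpha z^\alpha$ has order less than $1/a$. Cauchy's estimate on the polydisc of radius $|\alpha|^a$ gives
$$|c_\alpha|\le Ce^{|\alpha|}|\alpha|^{-a|\alpha|}\qquad(\alpha\neq0).$$
For $P=F_{\le\lfloor m\rfloor}$, it follows that
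$$\|\varphi P\|_{\mathcal H}\le T^{1/2-a+o(1)},\qquad\sup_{B_{r_n}}|\tilde f-\varphi P|\le T^{-a+o(1)}.$$
On $\mathcal H$, the functional $\hat p_n$ is represented by the projection of $\mu_p$ onto $\mathcal H_n$, so it has norm at most one. Apply this to $\varphi P$, and apply (14) to the remainder. We obtain $|\hat p_n[f]|\le T^{1/2-a+o(1)}$. Now let $a$ increase to $\min(1/2,1/\omega)$.

*Lower bound.* We may assume $\omega>2$. Fix $0<\kappa<1/2-1/\omega$, and choose $a$ and $b$ with
$$1/\omega<b<a<1/2-\kappa.$$
Let $D_n=\{x:|f(x)-s_n(x)|>T_n^{-a}\}$. Take a realisation for which the Proposition holds, and for which (11) holds for the events $\{x_n\in D_{n-1}\}$. Suppose that $|\hat p_n[f]|\le T_n^\kappa$ for all large $n$. We derive a contradiction.

By (3) and the Proposition, $x_n\notin D_{n-1}$ for most $n$. By (11) and the left inequality in (2), the averages of $p(D_n)^M$ tend to zero. Hence $p(D_n)\to0$ along a set $\{n_1<n_2<\cdots\}$ of density one. In particular $n_{l+1}/n_l\to1$, so $T_{n_l}=T_{n_{l+1}}^{1-o(1)}$.

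The difference $s_{n_{l+1}}-s_{n_l}$ belongs to $\mathcal H_{n_{l+1}}$. For large $l$, its absolute value is at most $2T_{n_l}^{-a}$ on a set of probability at least $1/2$. By Lemma 4,
$$\sup_{|z|\le m_{n_{l+1}}^b}|s_{n_{l+1}}(z)-s_{n_l}(z)|\le T_{n_{l+1}}^{\,b-a+o(1)}.\tag{15}$$
These bounds are summable, so $s_{n_l}$ converges locally uniformly on $\mathbb C^d$ to an entire function $\tilde f$. It also converges to $f$ in $p$-measure. Thus $f=\tilde f$ $p$-almost everywhere.

For large $R$, let $n$ be the first $n_l$ with $m_n^b\ge R$. Then $m_n\sim R^{1/b}$ and $R^2\le m_n$. By (15), (5) and (14),
$$\max_{|z|\le R}|\tilde f(z)|\le\|s_n\|_{\mathcal H}\,e^{R^2}+O(1)\le T_n^{1/2+o(1)}=\exp\big(O(R^{1/b}\log R)\big).$$
So $\omega\le1/b$, a contradiction. The limit superior is therefore almost surely at least $\kappa$. Let $\kappa$ increase to $1/2-1/\omega$ along a sequence. ∎

**Proof of Theorem 2.** Write $\Psi(x,y)=\sum_{l=0}^L\psi_l(x)y^l$ with $\psi_L\ne0$. Necessarily $L\ge1$.

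*Step 1) A bound for approximate roots.* For any entire function $Q$, the product $Y=\psi_LQ$ satisfies the monic equation
$$Y^L+\sum_{l<L}\psi_l\,\psi_L^{L-1-l}\,Y^l=\psi_L^{L-1}\,\Psi(z,Q).$$
Hence $|Y(z)|\le C(1+|z|)^C\big(1+|\Psi(z,Q(z))|\big)$, with $C$ depending only on $\Psi$.

To divide by $\psi_L$ we use a device from the proof of the Malgrange-Ehrenpreis theorem [14, Ch. 8]. Choose a unit vector $e$ at which the top homogeneous part of $\psi_L$ takes a value $c\ne0$. The polynomial $\zeta\mapsto\psi_L(z+\zeta e)$ has leading coefficient $c$. Its conjugate-reversed polynomial has the same modulus on $|\zeta|=1$ and equals $\bar c$ at zero. The maximum principle therefore gives $|cQ(z)|\le\max_{|\zeta|=1}|Y(z+\zeta e)|$. Enlarging $C$, we obtain
$$|Q(z)|\le C(1+|z|)^C\Big(1+\max_{|z'-z|\le1}|\Psi(z',Q(z'))|\Big).\tag{16}$$

By (16) and Liouville's theorem, every entire solution of $\Psi(z,Q(z))=0$ is a polynomial. There are at most $L$ such solutions, since polynomials form an integral domain. Each differs from $f$ on a set of positive probability. By (2), almost surely each of them differs from $f$ at some design point. We work on this event.

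*Step 2) The interpolants are inaccurate.* We claim that for every $\varepsilon\in(0,1/2)$,
$$p\{x:|f(x)-s_n(x)|\le T^{-\varepsilon}\}\to0.\tag{17}$$
Suppose not. Then there are a fixed cube $B_r$, a number $\gamma>0$ and, for infinitely many $n$, sets $E_n\subset B_r$ with $p(E_n)\ge\gamma$ on which $|f-s_n|\le T^{-\varepsilon}$ and $\Psi(x,f(x))=0$.

By (5) and (14), $|s_n(z)|\le T^{1/2+o(1)}$ for $|z|\le\sqrt m$. Let $Q_n$ be the Taylor polynomial of $s_n$ of degree $\lceil4m\rceil$. Cauchy's estimates give $|s_n-Q_n|\le T^{-3/2+o(1)}$ on each fixed bounded subset of $\mathbb C^d$.

The polynomial $\Psi(x,Q_n(x))$ has degree $O(m)$. It is $O(T^{-\varepsilon})$ on $E_n$, because $f$ is bounded on $B_r$. By (7), its coefficient norm is at most $T^{-\varepsilon+o(1)}$. So along these $n$ it tends to zero locally uniformly on $\mathbb C^d$.

By (16) and Montel's theorem, a subsequence of these $Q_n$ converges locally uniformly to an entire solution $Q$ of $\Psi(z,Q(z))=0$. Since $s_n(x_i)=f(x_i)$ for $n\ge i$, this solution agrees with $f$ at every design point. That contradicts Step 1 and proves (17).

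*Step 3) Conclusion.* Fix a small rational $\varepsilon>0$. By (17), (2) and (11), almost surely $|(f-s_{n-1})(x_n)|\ge T_n^{-\varepsilon}$ for most $n$. By (3) and the Proposition, the increments have size at least $T_n^{1/2-2\varepsilon}$ for most $n$.

At least one of the two estimates in such an increment is large. Hence $|\hat p_n[f]|\ge T_n^{1/2-3\varepsilon}$ on a set of lower density at least $1/2$. Since $v_n\le1$, the normal tail bound shows that the posterior mass of $S$ is at most $\exp(-T_n^{1-7\varepsilon})$ for all large $n$ in this set. As $\varepsilon$ is arbitrary, the theorem follows. ∎

**Proof of the Corollary.** Cauchy-Schwarz and $\mathrm z^TK_n^{-1}\mathrm z\le1$ give $|\hat p_{n,\eta}[f]|\le\eta^{-1/2}|\mathrm f|$. By (A3) and (9), $|\mathrm f|\le\exp(n^{o(1)})$. This is $\eta^{-o(1)}$ for $n\le(\log(1/\eta))^d$, which proves the upper bound.

For the lower bound, Lemma 2 and (14) give
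$$|\hat p_n[f]-\hat p_{n,\eta}[f]|=\eta\,\big|\mathrm z^TK_n^{-1}(K_n+\eta I)^{-1}\mathrm f\big|\le\eta\,T^{3/2+o(1)}.$$
By Theorem 1, $|\hat p_n[f]|\ge T^{1/2-o(1)}$ along a subsequence. Along it take $\eta=T^{-1-\varepsilon}$. Then $n\le(\log(1/\eta))^d$ for large $n$, and
$$|\hat p_{n,\eta}[f]|\ge T^{1/2-o(1)}=\eta^{-1/(2+2\varepsilon)+o(1)}.$$
Let $\varepsilon\to0$. ∎

**Proof of Theorem 3.** Put $u_n=n(\mu_p-g_n)$. Line search does at least as well as the step $1/(n+1)$, so for both algorithms
$$\|u_{n+1}\|_{\mathcal H}\le\|u_n+\mu_p-k(\cdot,x_{n+1})\|_{\mathcal H}.\tag{18}$$
We have $\|\mu_p-k(\cdot,x)\|_{\mathcal H}^2\le2$ for all $x$. Since $x_{n+1}$ maximises $u_n$ over the candidates, $\mathbb E[u_n(x_{n+1})\mid\mathcal F_n]\ge p[u_n]$. Squaring (18) and taking expectations gives $\mathbb E\|u_n\|_{\mathcal H}^2\le2n$.

By Markov's inequality and Borel-Cantelli, almost surely $\|u_n\|_{\mathcal H}\le n^{3/4}$ for all large perfect cubes $n$. By (18), the norm grows by $O(n^{2/3})$ between consecutive cubes. Hence almost surely
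$$\|\mu_p-g_n\|_{\mathcal H}=O(n^{-1/4}).$$

The space $\mathcal H$ is uniformly dense in $C_0(\mathbb R^d)$ [20]. So the probability measures $\hat p_n^{\mathrm{FW}}$ converge vaguely, and hence weakly, to $p$. This gives part 1. For $f\in\mathcal H$, optimality of the BQ weights gives
$$|\hat p_n[f]-\hat p_n^{\mathrm{FW}}[f]|\le2\|f\|_{\mathcal H}\|\mu_p-g_n\|_{\mathcal H}=o(n^{-1/5}),$$
which is part 2.

For part 3, (2) and Borel-Cantelli give $\max_{i\le n}|x_i|^2\le C\log n$ for all large $n$. Test any weights $w_i$ on $\varphi|x|^j$, with $j$ even and large. By (4), this function has norm at most $(dj)^{j/2}$. Then (6) gives
$$(c_0j)^{j/2}\le\mathrm{MMD}\cdot(dj)^{j/2}+(C\log n)^{j/2}\sum_i|w_i|.$$
Take $j=2\lceil A\log n\rceil$, with the constant $A$ so large that $c_0j\ge eC\log n$. Then
$$1\le n^{O(1)}\,\mathrm{MMD}+n^{-A}\sum_i|w_i|.$$
If the MMD decays faster than every power of $n$, it follows that $\sum_i|w_i|\to\infty$. This sum is the norm of the rule on the space of bounded continuous functions. The uniform boundedness principle completes the proof. ∎
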